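# Buying at a Loss: The Limits of Simulating Auctions with Posted Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

A publisher offers each impression to one of $n$ ad exchanges at a posted price. Nazerzadeh, Paes Leme, Rostamizadeh and Syed showed that she can earn a second-price benchmark $\rho$ per round, up to sublinear regret, in an approximate equilibrium where exchanges buy some impressions at a loss. We show that these losses are necessary and determine what they are worth.

Suppose that no exchange's strategy depends on its rivals' value distributions, and that in equilibrium an exchange pays at most $\lambda$ times its value for an impression. Deviations are unrestricted. For $\lambda>1$, the best revenue guarantee tends to exactly $\rho^{\lambda/(\lambda-1)}$ as $n\to\infty$, and a simple learning algorithm attains this value for every $n$. For $\lambda\ge2$ we determine the best guarantee up to absolute constants for all $n$ and $\rho$. If exchanges never buy at a loss, no algorithm guarantees more than $2\rho/((n-1)\ln(1/\rho))$. For large $n$ and small $\rho$, this is asymptotically what uniformly random routing earns.

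## 1 Introduction

A publisher usually cannot run an auction among ad exchanges. She must pick one exchange for each impression and name a price. Nazerzadeh, Paes Leme, Rostamizadeh and Syed [12] showed that a learning algorithm can make the exchanges compete anyway. Their algorithms have sublinear regret against the second-highest revenue that any single exchange can generate.

These guarantees rely on the *aggressive policy*, under which a strategic exchange accepts every price below its mean value. Such an exchange pays the full price even for an impression that it knows to be worthless. The authors of [12] observe that their algorithms do not make it optimal to accept only the profitable offers.

It is natural to try to improve their results by removing these losses, or by keeping them moderate. An exchange is an intermediary, and each loss is money it pays the publisher without collecting it from an advertiser. We determine how far this improvement can go.

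**Our Model & Results** We use the model of [12], in which a *seller* faces an unknown mixture of myopic and strategic *buyers*. An equilibrium has *markup* $\lambda$ if buyers purchase only when the price is at most $\lambda$ times their value. Myopic play has markup 1, and the aggressive policy has unbounded markup.

The markup describes equilibrium play and does not restrict deviations. As in [12], a buyer's strategy may depend on his own distribution but not on those of his rivals.

Let $R_n(\lambda,\rho)$ be the best revenue per round that can be guaranteed, with vanishing equilibrium error, on all instances whose benchmark is at least $\rho$. Let $\kappa=\lambda/(\lambda-1)$. Our main result (Theorems 1 and 2) is that for $\lambda>1$,

$$\rho^\kappa\;\le\;R_n(\lambda,\rho)\;\le\;\inf_{\rho<c<1}\left\{c^\kappa+\frac{2\rho}{(n-1)\ln(c/\rho)}\right\}.$$

So the guarantee in a large market is exactly $\rho^\kappa$. If exchanges pay up to twice their value, the seller can secure $\rho^2$. If they overpay by at most ten percent, she can secure only $\rho^{11}$. We also prove the following.

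- For every $n\ge 2$ and fixed $\lambda$, the minimax regret per round is $\Theta(1/\lambda)$. It tends to $\frac1\lambda(1-\frac1\lambda)^{\lambda-1}$ as $n\to\infty$ (Corollary 1).
- For $\lambda\ge2$, the upper bound above is tight up to an absolute constant for all $n$ and $\rho$, provided the seller knows $\rho$ (Theorem 4).
- For $\lambda=1$, large $n$ and small known $\rho$, ignoring all feedback is asymptotically optimal (Theorem 5).

A bounded markup can cost revenue for an uninteresting reason: a buyer with dispersed values may be unable to pay his mean at any single price. Our bounds do not use this. In each hard instance, either of two buyers could pay $\rho$ per round at a single price without ever taking a loss.

The obstacle is incentives. To steer traffic away from buyers who rarely purchase, the seller must reward frequent purchases. A buyer then wants to pad his purchases with unprofitable impressions. Bounding the markup bounds this reward, and so it limits how well the seller can exclude weak buyers.

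**Related Work** The model, the benchmark and the Second Price Histogram with consistency checks come from [12]. Our algorithm changes the index by which that algorithm ranks arms. The lower bound in [12] concerns the cost of estimation under aggressive play. Ours persists at every horizon.

Braverman, Mao, Schneider and Weinberg [5] and Ben Yahmed, Calauzènes and Perchet [3] obtain the second-highest mean from strategic bandit arms with sublinear regret. In [3] arms are not allowed to take losses. In both papers an arm chooses its payment after seeing its reward. Payments also depend on reported values in the ex post individually rational mechanisms of Ashlagi, Daskalakis and Haghpanah [2], where the distributions are known. Kanoria and Nazerzadeh [8] obtain approximately truthful learning of reserve prices when all buyers bid in every round. In our setting both the buyer and the price are chosen before any value is seen.

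The closest idea to our lower bound is in sequential screening. Krähmer and Strausz [9] show that ex post participation constraints can remove the benefit of screening a buyer by his distribution. Bergemann, Castro and Weintraub [4] characterize when this happens. Those results concern a Bayesian seller with one buyer. We bound prior-free competition among buyers, for every level of tolerated loss.

We borrow several tools. Imitating another distribution through quantiles appears in Tang and Zeng [13], and enforcing a distribution of actions by quotas appears in Jackson and Sonnenschein [7]. Our chain of deviations is a discrete envelope argument in the style of Myerson [11], and the counting step resembles arguments in impartial selection [1]. Raising a rate to a power in a ranking rule is the "squashing" of Lahaie and Pennock [10]. The random price in Theorem 5 is standard in robust pricing [6].

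## 2 Preliminaries

There are $n\ge2$ buyers and $T$ rounds. The seller commits to a possibly randomized algorithm. In round $t$ she either makes no offer or offers the impression to one buyer $b_t$ at a price $p_t\in[0,1]$. That buyer then sees his value, a fresh independent draw from his distribution $D_b$ on $[0,1]$, and accepts or rejects. A buyer observes only the round number, his own offers and his own values.

We write $\mu_b$ for the mean of $D_b$ and $\mathrm{Rev}$ for the expected total payment. A buyer's utility from a purchase is value minus price, and $u_b$ is his expected total utility divided by $T$.

### 2.1 Policies, markups and equilibria

A *myopic* buyer accepts exactly when his value is at least the price. A *strategic* buyer maximizes $u_b$. An *instance* specifies each buyer's distribution and whether he is myopic or strategic.

A *policy* for buyer $b$ assigns a strategy to each possible $D_b$. The strategy may be randomized and history-dependent. It may depend on the algorithm, on $n$ and on $T$, but not on the rest of the instance. A policy is *$\epsilon$-dominant* if no deviation increases $u_b$ by more than $\epsilon$, whatever the others do.

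**Definition 1 ($(\lambda,\epsilon)$-equilibrium).** *Let $1\le\lambda<\infty$. A profile of policies is a $(\lambda,\epsilon)$-equilibrium if, on every instance, each strategic buyer*

1. *cannot increase $u_b$ by more than $\epsilon$ with any other strategy, and*
2. *makes in expectation at most $\epsilon T$ purchases at a price above $\lambda$ times his value.*

Allowing exceptions in the second condition strengthens the lower bounds. Our algorithms need no exceptions.

### 2.2 Revenue guarantee

Following [12], let $\bar\rho_b=\mu_b$ for a strategic buyer. For a myopic buyer let $\bar\rho_b$ be the monopoly revenue $\max_p p\Pr[v\ge p]$. The benchmark $\bar\rho_2$ is the second largest of these numbers, and the regret is $T\bar\rho_2-\mathrm{Rev}$.

**Definition 2 (Guarantee).** *For $0<\rho<1$, let $R_n(\lambda,\rho)$ be the supremum of all $r$ with the following property. For every $\epsilon>0$ there are a horizon $T$, an algorithm and a $(\lambda,\epsilon)$-equilibrium such that $\mathrm{Rev}\ge rT$ on every instance with $\bar\rho_2\ge\rho$.*

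*Define $\mathrm{Reg}_n(\lambda)$ in the same way, as the infimum of all $\gamma$ for which regret at most $\gamma T$ can be achieved on every instance.*

Our constructions work for all large $T$, and our impossibility results hold for all $T$.

### 2.3 Quantile notation

We write a draw from $D$ as $v(\xi)$, where $v$ is nonincreasing and the *rank* $\xi$ is uniform on $(0,1)$. A buyer can generate his rank from his value by randomizing at atoms. Let

$$W_D(q)=\int_0^q v(\xi)\,d\xi .$$

This function is concave, with $W_D(q)\le q$ and $W_D(1)$ equal to the mean. A rule that accepts with probability $q$ collects expected value at most $W_D(q)$. Equality holds for the rule that accepts when $\xi<q$. For $p\in[0,1]$, the function $q\mapsto W_D(q)-pq$ is 1-Lipschitz.

Throughout, $1/\kappa+1/\lambda=1$. When $\lambda=1$ we set $c^\kappa=0$ for $c<1$.

## 3 Squashed Histograms

In this section $\lambda>1$ and $T\ge3$. Set

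$$K=\lceil T^{1/4}\rceil,\qquad H=\lceil T^{1/2}\rceil,\qquad \delta=T^{-1/4}\sqrt{\ln T}\ \ge\ 1/K .$$

We assume $nKH<T$, since otherwise the error bounds below are trivial.

### 3.1 Squashed Histogram Algorithm

An *arm* is a pair $(b,p)$ with $p\in\{1/K,2/K,\dots,1\}$. The Second Price Histogram ranks an arm with acceptance rate $a$ by its revenue $pa$. We rank it by $pa^{1/\kappa}$, which weakens the reward for accepting often. We include a reserve $L_0\ge 0$ for later use.

> **Squashed Histogram**
>
> 1. Pull each arm $H$ times, in a fixed order. Let $\hat a$ be its empirical acceptance rate and let $\tilde a=\min\{1,\hat a+\delta\}$.
> 2. The *index* of an arm is $p\,\tilde a^{1/\kappa}$ if $\hat a>0$, and $0$ otherwise.
> 3. Let $b^*$ own an arm of largest index. Let $L$ be the maximum of $L_0$ and all indices of the other buyers.
> 4. Select the cheapest arm $(b^*,p')$ whose index is positive and at least $L$. If there is none, stop.
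> 5. Pull this arm in the remaining rounds. Stop for good if, after $j$ of these pulls, fewer than $j(\hat a-\delta)-\delta T$ were accepted.

**Theorem 1.** *There is a policy, the $\lambda$-aggressive policy, that never pays more than $\lambda$ times the value and is $O(n\delta)$-dominant in the Squashed Histogram for every reserve. If $L_0=0$ and all strategic buyers follow it, then on every instance*

$$\mathrm{Rev}/T\ \ge\ \bar\rho_2^{\,\kappa}-O\big((n+\kappa)\delta\big).$$

*In particular, $R_n(\lambda,\rho)\ge\rho^\kappa$.*

### 3.2 The $\lambda$-aggressive policy

Holding $pq^{1/\kappa}$ at a level $c$ means paying $cq^{1/\lambda}$ per offer for a fraction $q$ of the impressions. This is a quantity discount whose marginal price is $1/\lambda$ times its average price. A buyer who chooses $q$ optimally therefore has markup at most $\lambda$. We now make this precise.

Fix a distribution with mean $\mu>0$. (A buyer with $\mu=0$ rejects everything.) Define

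$$s=\max_{0<q\le1}\frac{W(q)}{q^{1/\lambda}},\qquad U(c)=\max_{0\le q\le1}\big\{W(q)-cq^{1/\lambda}\big\}.$$

The first maximum exists because the ratio tends to $0$ as $q\to0$, and $s\ge\mu$. The function $U$ is nonnegative, nonincreasing and 1-Lipschitz, and it vanishes for $c\ge s$.

For $0<c\le s$, let $q_c$ be the largest maximizer in $U(c)$, which is positive. Let $p_c=c\,q_c^{-1/\kappa}$, so that $p_cq_c=c\,q_c^{1/\lambda}$.

Call a grid price $p$ *open* if $p\le p_c<p+1/K$ for some $c\in(0,s]$, and fix one such level $c(p)$. The **$\lambda$-aggressive policy** accepts an open price $p$ when $\xi<q_{c(p)}$ and rejects all other offers. We write $a_p$ for its acceptance rate at $p$.

**Lemma 1.** *The policy has the following properties.*

*(a) It accepts only when $p\le\lambda v$.*

*(b) If $p'\le p$ are open, then $a_{p'}\ge a_p$ and $W(a_{p'})-p'a_{p'}\ge U(c(p))\ge0$.*

*(c) If $0\le L\le s-2\delta$, some open price has $p\,a_p^{1/\kappa}>L$ and $c(p)\le L+3\delta$.*

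*Proof.* Adding the optimality inequalities for $c<c'$ gives $(c'-c)(q_c^{1/\lambda}-q_{c'}^{1/\lambda})\ge0$. So $q_c$ is nonincreasing in $c$, and hence

$$p_{c'}-p_c\ge c'-c. \tag{1}$$

Also $c\le p_c\le1$, where the second inequality follows from $p_cq_c\le W(q_c)\le q_c$.

(a) The left derivative of $W(q)-cq^{1/\lambda}$ at $q_c$ is nonnegative. So every $\xi<q_c$ has $v(\xi)\ge(c/\lambda)q_c^{-1/\kappa}=p_c/\lambda$. Finally, $p_{c(p)}\ge p$.

(b) By (1), $c(p')\le c(p)$, which gives $a_{p'}\ge a_p$. Since $p'\le p_{c(p')}$, we have $W(a_{p'})-p'a_{p'}\ge U(c(p'))\ge U(c(p))$.

(c) Let $c=L+2\delta$, and round $p_c$ down to a grid price $p$. This price is open, and $|c(p)-c|<1/K$ by (1). Moreover $p\,a_p^{1/\kappa}\ge c(p)-1/K>L$. ∎

### 3.3 Accuracy of the estimates

Consider a buyer who is myopic or $\lambda$-aggressive. Each of his arms has a fixed acceptance rate $a$ and a *true index* $\sigma=pa^{1/\kappa}$.

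Call his exploration *accurate* if every arm has $|\hat a-a|\le\delta$, and $\hat a=0$ whenever $a=0$. By Hoeffding's inequality, this fails with probability at most $2K/T^2$.

Suppose his exploration is accurate and one of his arms is selected. Step 5 then stops only if, for some $j$, he accepts fewer than $ja-\delta T$ of the first $j$ offers. This has probability at most $Te^{-2\delta^2T}\le1/T$.

These failure events and the exploration rounds change average revenue and average utility by $O(n\delta)$. Up to this error, we may assume that exploration is accurate and that the selected arm is pulled for all $T$ rounds.

**Lemma 2.** *Under accurate exploration, an arm with $\sigma^\kappa>\delta$ has index at least $\sigma$. If an arm with price $p'$ and acceptance rate $a'$ is selected, then*

$$p'a'\ \ge\ \max\big\{L^\kappa,\ L\,(a')^{1/\lambda}\big\}-2\delta .$$

*Proof.* Every arm has $a\le\tilde a\le a+2\delta$. If $\sigma^\kappa>\delta$ then $a>\delta$, so $\hat a>0$ and the first claim follows.

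The selected arm has $p'\tilde a^{1/\kappa}\ge L$. Hence $p'\tilde a\ge(p')^\kappa\tilde a\ge L^\kappa$, and also $p'\tilde a\ge L\tilde a^{1/\lambda}\ge L(a')^{1/\lambda}$. ∎

### 3.4 Proof of the revenue bound in Theorem 1

Let $\sigma_0=\max\{0,\bar\rho_2-2\delta\}$, so that $\sigma_0^\kappa\ge\bar\rho_2^{\,\kappa}-2\kappa\delta$. If $\sigma_0^\kappa\le\delta$ there is nothing to prove.

Otherwise, each of the two leading buyers has an arm of true index at least $\sigma_0$. For a strategic buyer this follows from Lemma 1(c) and $s\ge\mu$. For a myopic buyer, round his monopoly price down to the grid and use $pa^{1/\kappa}\ge pa$.

By Lemma 2, an arm is selected with $L\ge\sigma_0$, and it earns at least $\sigma_0^\kappa-2\delta$ per round. ∎

### 3.5 Proof of $\epsilon$-dominance in Theorem 1

Fix a buyer $b$ and arbitrary strategies for the others. Let $L$ be the maximum of $L_0$ and their indices. The exploration schedule is fixed and the others do not observe $b$, so the law of $L$ does not depend on his strategy. If $\mu_b=0$, rejecting everything is optimal. Otherwise the next two lemmas complete the proof.

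**Lemma 3.** *The $\lambda$-aggressive policy gives $u_b\ge \mathrm E[U(L)]-O(n\delta)$.*

*Proof.* Assume that $b$'s exploration is accurate. We show that his utility per round in Step 5 is at least $U(L)-4\delta$.

Only open prices can be selected, so this utility is nonnegative by Lemma 1(b). This settles the case $U(L)\le4\delta$.

If $U(L)>4\delta$, then $s>L+4\delta$. The price $p$ from Lemma 1(c) satisfies

$$a_p\ge W(a_p)\ge U(c(p))\ge U(L)-3\delta>\delta .$$

Thus $\hat a>0$ for this arm, and its index exceeds $L$. So $b$ is selected at an open price $p'\le p$. By Lemma 1(b) he earns at least $U(L)-3\delta$ per round. ∎

**Lemma 4.** *Every strategy gives $u_b\le \mathrm E[U(L)]+O(\delta)$.*

*Proof.* Exploration contributes at most $KH/T=O(\delta)$. Condition on an exploration outcome in which $(b,p')$ is selected. Let $X\ge1$ and $Y$ be the numbers of offers and purchases in Step 5. The algorithm had not stopped after $X-1$ offers, so

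$$Y\ge(X-1)(\hat a-\delta)-\delta T\ge X\tilde a-3\delta T-1 .$$

Put $\bar q=\mathrm E[Y]/\mathrm E[X]$ and $q=\max\{\bar q,\tilde a\}$. Then $\mathrm E[X](q-\bar q)\le3\delta T+1$, and $p'q\ge Lq^{1/\lambda}$. By concavity of $W$, the buyer's expected utility in Step 5 is at most

$$\mathrm E[X]\big(W(\bar q)-p'\bar q\big)\le \mathrm E[X]\big(W(q)-p'q\big)+3\delta T+1\le T\,U(L)+3\delta T+1. \qquad ∎$$

## 4 Lower Bounds

We now show that the exponent $\kappa$ is optimal among all algorithms and all policies.

**Theorem 2.** *For all $n\ge2$, $\lambda\ge1$ and $0<\rho<c<1$,*

$$R_n(\lambda,\rho)\ \le\ c^\kappa+\frac{2\rho}{(n-1)\ln(c/\rho)} .$$

A second bound shows that revenue is lost even with two buyers.

**Theorem 3.** *For all $n\ge2$, $\lambda\ge1$ and $0<\rho<1$,*

$$R_n(\lambda,\rho)\ \le\ \frac{\rho}{1+\ln(1/\rho)/(2\lambda)} .$$

Both proofs use only instances in which every buyer is strategic and two buyers have monopoly revenue exactly $\rho$.

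**Corollary 1.** *For $\lambda\ge1$ and $0<\rho<1$ we have $\lim_{n\to\infty}R_n(\lambda,\rho)=\rho^\kappa$. For every $n\ge2$, with $0^0=1$,*

$$\frac1{e(2\lambda+1)}\ \le\ \mathrm{Reg}_n(\lambda)\ \le\ \frac1\lambda\Big(1-\frac1\lambda\Big)^{\lambda-1},$$

*and $\mathrm{Reg}_n(\lambda)$ tends to the right-hand side as $n\to\infty$.*

*Proof.* In Theorem 2, let $n\to\infty$ and then $c\downarrow\rho$. Theorem 1 gives the matching bound, which is trivial when $\lambda=1$.

By Definition 2 and Theorem 1,

$$\rho-R_n(\lambda,\rho)\le\mathrm{Reg}_n(\lambda)\le\sup_{0<x<1}(x-x^\kappa).$$

The supremum equals the stated right-hand side, and the limit follows. For the left-hand side, take $\rho=1/e$ in Theorem 3. ∎

### 4.1 From strategies to measures

Fix an algorithm and a $(\lambda,\epsilon)$-equilibrium. In the rest of this section all buyers are strategic. We first summarize each buyer's play by the prices he faces and the probabilities with which he accepts them.

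**Lemma 5.** *For each instance $I$ and buyer $b$ there is a measure $\nu_b^I$ on pairs $(p,q)\in[0,1]^2$ such that the quantities*

$$x_b(I)=\int d\nu_b^I,\qquad P_b(I)=\int pq\,d\nu_b^I,\qquad V_b(I)=\int\big(W_{D_b}(q)-pq\big)\,d\nu_b^I$$

*satisfy the following.*

*(a) $\sum_bx_b\le1$ and $\mathrm{Rev}/T\le\sum_bP_b+n\epsilon$.*

*(b) $V_b\ge-2\epsilon$ and $P_b+V_b\le\mu_bx_b$.*

*(c) $q\le\Pr_{v\sim D_b}[\lambda v\ge p]$ for $\nu_b^I$-almost every $(p,q)$.*

*(d) If $I'$ is obtained from $I$ by replacing $D_b$ with $D'$, then*

$$V_b(I')\ge\int\big(W_{D'}(q)-pq\big)\,d\nu_b^I-3\epsilon .$$

*Proof.* When $b_t=b$, let $q_t$ be the probability that $b$'s strategy accepts, given his past observations and the current offer but not the current value. Let $\bar q_t=\min\{q_t,\Pr_{v\sim D_b}[\lambda v\ge p_t]\}$, and define

$$\nu_b^I(A)=\frac1T\,\mathrm E\sum_{t:\,b_t=b}\mathbf 1\{(p_t,\bar q_t)\in A\}.$$

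Property (c), the bound $\sum_b x_b\le1$ and the bound $P_b+V_b\le\mu_bx_b$ are immediate.

In round $t$ the buyer purchases at a price above $\lambda v$ with conditional probability at least $q_t-\bar q_t$. Therefore

$$\frac1T\,\mathrm E\sum_{t:\,b_t=b}(q_t-\bar q_t)\le\epsilon. \tag{2}$$

This gives the revenue bound in (a). His conditional expected utility in round $t$ is at most $W_{D_b}(q_t)-p_tq_t$, so (2) also gives $u_b(I)\le V_b(I)+\epsilon$. He could reject everything, so $u_b(I)\ge-\epsilon$. This proves (b).

For (d), let a buyer with distribution $D'$ imitate $D_b$ as follows. He keeps a history of fictitious values, and on each offer he computes $q_t$ from that history. He accepts if and only if the rank of his true value is below $q_t$. He then draws the round's fictitious value from its conditional law, under the strategy for $D_b$, given the decision he has just made.

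The other buyers use the same strategies in $I$ and $I'$. By induction on $t$, the offers, decisions and fictitious values have the same joint law as the offers, decisions and true values in $I$. The deviation therefore has average utility

$$\frac1T\,\mathrm E\sum_{t:\,b_t=b}\big(W_{D'}(q_t)-p_tq_t\big)\ \ge\ \int\big(W_{D'}(q)-pq\big)\,d\nu_b^I-\epsilon .$$

This utility is at most $u_b(I')+\epsilon\le V_b(I')+2\epsilon$. ∎

### 4.2 A chain of deviations

Fix $m>1$ and put

$$f(u)=\min\{1,u^{-m}\},\qquad G(u)=\int_0^uf,\qquad M=\frac m{m-1}.$$

A *type* $z=(h,\theta)\in(0,1]^2$ is the distribution with $v(\xi)=hf(\xi/\theta)$. Its value is $h$ with probability $\theta$, and at the remaining ranks it falls off continuously. The continuity matters, because it lets a buyer imitate a nearby type by accepting impressions only slightly worse than those he would otherwise buy.

Let $y(z)=h\theta$. Type $z$ has $W_z(q)=y(z)\,G(q/\theta)$. Its monopoly revenue is $y(z)$, and its mean lies in $[y(z),My(z)]$. Define its *score* as

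$$S(z)=h\,\theta^{1-1/\lambda}=y(z)\,\theta^{-1/\lambda}.$$

Fix a buyer and the distributions of all the others. Write $P(z)$ and $V(z)$ for the quantities of Lemma 5 when he has type $z$, and let $w(z)=V(z)/y(z)$.

The next lemma is the core of the argument. Up to $O(\epsilon)$, the normalized utility $w$ cannot fall as a buyer's good impressions become rarer, provided his score rises.

**Lemma 6.** *Let $z=(h,\theta)$ and $z'=(h',\theta')$ be types with $\theta'<\theta$. For $0\le i\le N$ let*

$$z_i=\big(h(h'/h)^{i/N},\ \theta(\theta'/\theta)^{i/N}\big).$$

*There is a number $g_N$, depending only on $z,z',\lambda,m$ and $N$, such that*

$$w(z_{i+1})\ \ge\ w(z_i)+g_N\frac{P(z_i)}{y(z_i)}-\frac{3\epsilon}{y(z_{i+1})}\qquad(0\le i<N),$$

*and $Ng_N\to\ln\big(S(z')/S(z)\big)$ as $N\to\infty$.*

*Proof.* Write $z_i=(h_i,\theta_i)$ and $y_i=y(z_i)$. Set

$$\tau=(\theta/\theta')^{1/N},\qquad \eta=\int_1^\tau t^{-m}\,dt,\qquad g_N=1+\frac\eta\lambda-\Big(\frac{y(z)}{y(z')}\Big)^{1/N}.$$

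Then $Ng_N\to\frac1\lambda\ln\frac\theta{\theta'}-\ln\frac{y(z)}{y(z')}$, which is the stated limit.

Take a pair $(p,q)$ with $q>0$ that satisfies Lemma 5(c) for type $z_i$, and put $u=q/\theta_i$. Since $f$ is continuous and nonincreasing, $p\le\lambda h_if(u)$. Equivalently, $pq\le\lambda y_i\,uf(u)$.

For $t\ge1$ we have $f(tu)\ge t^{-m}f(u)$. Hence

$$\frac{W_{z_{i+1}}(q)}{y_{i+1}}=G(\tau u)\ \ge\ G(u)+\eta\,uf(u)\ \ge\ \frac{W_{z_i}(q)}{y_i}+\frac\eta\lambda\cdot\frac{pq}{y_i}.$$

Subtracting $pq/y_{i+1}$ gives

$$\frac{W_{z_{i+1}}(q)-pq}{y_{i+1}}\ \ge\ \frac{W_{z_i}(q)-pq}{y_i}+g_N\frac{pq}{y_i}.$$

This also holds when $q=0$. Integrate it against the measure of type $z_i$ and apply Lemma 5(d). ∎

In the next two proofs, the constants in $O(\cdot)$ depend on the finitely many types used. They do not depend on $T$, $\epsilon$, the algorithm or the policies.

### 4.3 Proof of Theorem 2

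Suppose the algorithm earns $rT$ on every instance with $\bar\rho_2\ge\rho$. If all buyers have constant value $\rho$, Lemma 5(a) and (b) give $r\le\rho+3n\epsilon$. So we may assume $c^\kappa<\rho$.

**The types.** Let $h=\rho(c/\rho)^\lambda$, which lies in $(\rho,1)$. Let $z_0,\dots,z_N$ be the chain from $(\rho,1)$ to $(h,\rho/h)$. We call these types *strong*. Each has $y=\rho$, and their scores rise from $\rho$ to $c$. The coefficient $g_N$ of this chain satisfies $Ng_N\to\ln(c/\rho)$.

Fix $y_*\in(c^\kappa,\rho)$ and call $Z=(1,y_*)$ the *weak* type. We have $y_*<\rho/h$ and $S(Z)>c$. So for large $N$ the chain from $z_N$ to $Z$ also has a positive coefficient. Fix $N$ so that both coefficients are positive.

Let $I(a,j)$ be the instance in which buyer $a$ has type $z_j$ and all the others are weak. For $b\ne a$, let $I(b,i;a,j)$ be obtained from it by giving buyer $b$ type $z_i$. This second instance has $\bar\rho_2\ge\rho$.

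**Revenue from a strong buyer requires traffic for a weak one.** Hold all buyers except $b$ as in $I(a,j)$. Move $b$'s type along both chains, from $z_0$ to $Z$. Lemma 6, together with $P\ge0$ and $w(z_0)\ge-2\epsilon/\rho$, gives

$$w(Z)\ \ge\ \frac{g_N}\rho\sum_{i<N}P_b\big(I(b,i;a,j)\big)-O(\epsilon).$$

By Lemma 5(b), $w(Z)\le M\,x_b(I(a,j))$. Therefore

$$\frac1N\sum_{i<N}P_b\big(I(b,i;a,j)\big)\ \le\ \frac{M\rho}{Ng_N}\,x_b\big(I(a,j)\big)+O(\epsilon). \tag{3}$$

**Counting.** The instance on the right of (3) does not depend on $b$. In that instance, the traffic shares of the $n-1$ weak buyers sum to at most 1.

Choose an ordered pair $a\ne b$ and indices $i,j\in\{0,\dots,N-1\}$ uniformly and independently, and consider the instance $I(b,i;a,j)$. Averaging (3) gives

$$\mathrm E[P_b]\le\frac{M\rho}{(n-1)Ng_N}+O(\epsilon).$$

Exchanging $(b,i)$ and $(a,j)$ leaves the instance unchanged, so the same bound holds for $\mathrm E[P_a]$. Each weak buyer $d$ has $P_d\le My_*x_d+2\epsilon$ by Lemma 5(b). By Lemma 5(a),

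$$r\ \le\ My_*+\frac{2M\rho}{(n-1)Ng_N}+O(n\epsilon).$$

Let $\epsilon\to0$, then $N\to\infty$, then $m\to\infty$, and finally $y_*\downarrow c^\kappa$. ∎

### 4.4 Proof of Theorem 3

Let $z_0,\dots,z_N$ be the chain from $(\rho,1)$ to $(1,\rho)$. Here $y=\rho$ throughout and $Ng_N\to\ln(1/\rho)/\lambda$. Take $N$ large enough that $g_N>0$.

In instance $(i,j)$, buyers 1 and 2 have types $z_i$ and $z_j$, and all other buyers have value zero. Suppose the algorithm earns $rT$ on each of these instances. By Lemma 5, each of them satisfies

$$P_1+P_2\ge r-O(n\epsilon),\qquad V_1+V_2\le M\rho-r+O(n\epsilon).$$

By Lemma 6,

$$V_1(i,j)\ge g_N\sum_{i'<i}P_1(i',j)-O(\epsilon),\qquad V_2(i,j)\ge g_N\sum_{j'<j}P_2(i,j')-O(\epsilon).$$

Sum these inequalities over the $N+1$ pairs with $i+j=N$. Each of the $N(N+1)/2$ pairs with sum below $N$ contributes $P_1+P_2$ exactly once. Dividing by $N+1$ gives

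$$M\rho-r\ \ge\ \tfrac12Ng_N\,r-O(n\epsilon).$$

Let $\epsilon\to0$, then $N\to\infty$, then $m\to\infty$. ∎

## 5 Markets of Every Size

With few buyers, the seller can beat $\rho^\kappa$ by sometimes giving all the traffic to a random buyer. The following lemma is proved in Appendix A. Its algorithm uses the value of $\rho$.

**Lemma 7.** *Let $\lambda>1$, $\rho\le c\le1$ and $J=\lceil\log_2(2c/\rho)\rceil$. Then $R_n(\lambda,\rho)\ge\frac12\min\{c^\kappa,\ \rho/(nJ)\}$.*

**Theorem 4.** *For $n\ge2$, $\lambda>1$ and $0<\rho<1$, let*

$$A=\rho^\kappa+\frac{\rho}{n\ln\big(e+\rho^{1-\kappa}/n\big)} .$$

*Then $A/16\le R_n(\lambda,\rho)\le(e+8\kappa)A$. For $\lambda\ge2$ the upper constant is less than 19.*

*Proof.* Put $\zeta=\rho^{1-\kappa}/n$ and $\ell=\ln(e+\zeta)$, so that $A=\rho^\kappa(1+\zeta/\ell)$.

For the upper bound, define $c$ by $c^\kappa=eA$. If $c\ge1$ the claim is trivial. Otherwise, note that

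$$e(1+\zeta/\ell)\ge(e+\zeta)/\ell\ge\sqrt{e+\zeta},$$

so $\ln(c/\rho)\ge\ell/(2\kappa)$. Theorem 2 gives $R_n\le eA+8\kappa\rho/(n\ell)\le(e+8\kappa)A$.

For the lower bound, if $\zeta\le\ell$ then Theorem 1 gives $R_n\ge\rho^\kappa\ge A/2$. Otherwise define $c$ by $c^\kappa=\rho/(n\ell)\ge A/2$. Then $\rho<c<1$ and $c/\rho\le\zeta$, so $J\le2+\log_2\zeta\le4\ell$. Lemma 7 gives $R_n\ge\rho/(8n\ell)\ge A/16$. ∎

We finish with buyers who never take a loss. Call an algorithm *blind* if it sends each impression to a uniformly random buyer, at a price drawn independently from a fixed distribution. Myopic play is exactly dominant in a blind algorithm.

**Theorem 5.** *For all $n\ge2$ and $0<\rho<1$,*

$$R_n(1,\rho)\le\frac{2\rho}{(n-1)\ln(1/\rho)} .$$

*As $\rho\to0$, a blind algorithm that knows $\rho$ guarantees $(1-o(1))\dfrac{2\rho}{n\ln(1/\rho)}$, uniformly in $n$.*

*Proof.* For the first claim, let $c\uparrow1$ in Theorem 2.

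For the second, fix $p_0\in(0,\rho)$ and let $C=1+\ln(1/p_0)$. Draw the price with an atom of mass $1/C$ at $p_0$ and density $1/(Cp)$ on $(p_0,1]$. A buyer who plays myopically and has value $v\ge p_0$ pays $v/C$ in expectation.

The two leading buyers have means at least $\rho$, so the revenue per round is at least $2(\rho-p_0)/(nC)$. Take $p_0=\rho/\ln(1/\rho)$. ∎

## 6 Discussion and Future Directions

The purchases at a loss in [12] are not a side effect of particular algorithms. No fixed markup is compatible with sublinear regret. In a large market, a markup $\lambda$ raises the guaranteed revenue to exactly the power $\lambda/(\lambda-1)$.

The lower bounds use two features of the model, both in Lemma 5(d). First, buyers are able to exceed the markup when they deviate. If an exchange is technically unable to do so, our argument does not apply. Second, a buyer's strategy does not depend on his rivals' distributions, which rules out mechanisms that ask buyers to report on each other. The same proof works if buyers observe all past offers and decisions.

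Several questions remain. We do not know the exact value of $R_n(\lambda,\rho)$ for finite $n$, and the upper constant in Theorem 4 grows as $\lambda\downarrow1$. Our lower bounds let $\epsilon\to0$ with $n$, $\lambda$ and $\rho$ fixed. It would be interesting to find the joint trade-off between regret, equilibrium error and a markup that grows with $T$.

## References

[1] Noga Alon, Felix Fischer, Ariel Procaccia, and Moshe Tennenholtz. 2011. Sum of Us: Strategyproof Selection from the Selectors. In *TARK*.

[2] Itai Ashlagi, Constantinos Daskalakis, and Nima Haghpanah. 2016. Sequential Mechanisms with Ex-post Participation Guarantees. In *ACM EC*. arXiv:1603.07229.

[3] Ahmed Ben Yahmed, Clément Calauzènes, and Vianney Perchet. 2024. Strategic Multi-Armed Bandit Problems Under Debt-Free Reporting. In *NeurIPS*. arXiv:2501.16018.

[4] Dirk Bergemann, Francisco Castro, and Gabriel Weintraub. 2020. The Scope of Sequential Screening with Ex Post Participation Constraints. *Journal of Economic Theory* 188.

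[5] Mark Braverman, Jieming Mao, Jon Schneider, and S. Matthew Weinberg. 2019. Multi-armed Bandit Problems with Strategic Arms. In *COLT*. arXiv:1706.09060.

[6] Serkan Eren and Costis Maglaras. 2010. Monopoly Pricing with Limited Demand Information. *Journal of Revenue and Pricing Management* 9.

[7] Matthew Jackson and Hugo Sonnenschein. 2007. Overcoming Incentive Constraints by Linking Decisions. *Econometrica* 75.

[8] Yash Kanoria and Hamid Nazerzadeh. 2021. Incentive-Compatible Learning of Reserve Prices for Repeated Auctions. *Operations Research* 69.

[9] Daniel Krähmer and Roland Strausz. 2015. Optimal Sales Contracts with Withdrawal Rights. *Review of Economic Studies* 82.

[10] Sébastien Lahaie and David Pennock. 2007. Revenue Analysis of a Family of Ranking Rules for Keyword Auctions. In *ACM EC*.

[11] Roger Myerson. 1981. Optimal Auction Design. *Mathematics of Operations Research* 6.

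[12] Hamid Nazerzadeh, Renato Paes Leme, Afshin Rostamizadeh, and Umar Syed. 2016. Where to Sell: Simulating Auctions From Learning Algorithms. In *ACM EC*.

[13] Pingzhong Tang and Yulong Zeng. 2018. The Price of Prior Dependence in Auctions. In *ACM EC*.

## A Proof of Lemma 7

Let $c_j=2^{j-1}\rho$ for $0\le j\le J$, so that $c_J\ge c$. The seller tosses a fair coin.

- On heads, she runs the Squashed Histogram on all buyers with reserve $c$.
- On tails, she picks a buyer $b$ and a level $j\in\{0,\dots,J-1\}$ uniformly at random. She runs the Squashed Histogram on $b$ alone with reserve $c_j$.

The argument of Section 3.5 applies to each outcome, and the $\lambda$-aggressive policy is the same in all of them. So this policy is $O(n\delta)$-dominant.

Take $T$ large enough that $\delta<(\rho/2)^\kappa$, and assume accurate exploration as in Section 3.3. Fix an instance with $\bar\rho_2\ge\rho$.

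**Case 1: some arm has true index at least $c$.** On heads, Lemma 2 shows that an arm is selected and earns at least $c^\kappa-2\delta$ per round. The average revenue is at least $c^\kappa/2-o(1)$.

**Case 2: all true indices are below $c$.** Fix a buyer $b$ with $\bar\rho_b\ge\rho$. Let $r_j\ge0$ be his expected payment per round in Step 5 when $(b,j)$ is picked.

Suppose he has an arm with price $p$, acceptance rate $a$ and true index at least $c_j$. Then an arm of price at most $p$ is selected. Its acceptance rate is at least $a$, by Lemma 1(b) or by the monotonicity of myopic demand. Lemma 2 gives

$$r_j\ge c_j\,a^{1/\lambda}-2\delta. \tag{4}$$

We claim that $\sum_{j<J}r_j\ge\rho/2-O(J\delta)$.

If $b$ is myopic, he has an arm with $pa\ge\rho-\delta$. Its true index $\sigma$ lies in $[c_0,c_J)$. Choose $j$ with $c_j\le\sigma<2c_j$. Since $\sigma a^{1/\lambda}=pa$, inequality (4) gives $r_j\ge pa/2-2\delta$, which proves the claim.

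If $b$ is strategic, Lemma 1(c) and the case assumption give $s<c+2\delta$. Hence $U(c_J+3\delta)=0$.

Consider a level $j$ with $c':=c_j+3\delta\le s$. Lemma 1(c) provides an arm with true index above $c_j$ and $c(p)\le c'$, so its acceptance rate is at least $q_{c'}$. Evaluating the maximum in $U(c'+c_j)$ at $q_{c'}$ gives $U(c'+c_j)\ge U(c')-c_jq_{c'}^{1/\lambda}$. Together with (4), this yields

$$r_j\ \ge\ U(c_j+3\delta)-U(c_{j+1}+3\delta)-2\delta .$$

The same inequality holds when $c_j+3\delta>s$, because both values of $U$ are then zero. The sum over $j$ telescopes, and $U(c_0+3\delta)\ge\mu_b-\rho/2-3\delta\ge\rho/2-3\delta$. This proves the claim.

There are two buyers with $\bar\rho_b\ge\rho$, and each pair $(b,j)$ is picked with probability $1/(2nJ)$. So the average revenue in Case 2 is at least $\rho/(2nJ)-o(1)$.

In both cases the error is uniform over instances. Letting $T\to\infty$ proves the lemma. ∎
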